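# A Short Proof That the Types Center Is Within One Hop of the ML Rumor Source on Extended Star Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a single rumor source on an extended star network, under the SI infection model with independent, identically distributed exponential waiting times. The *types center* is a closed-form approximation to the maximum likelihood (ML) source of an infection pattern that contains the hub. Kesavareddigari, Spencer, Eryilmaz and Srikant proved that its error is at most logarithmic in the infection size when the pattern is scaled up sufficiently. We give a short, elementary proof of a stronger statement: for every such pattern, the ML source on a longest arm is the types center rounded up or down. In particular, the approximation is exact whenever the types center is an integer. The proof evaluates a three-term recurrence for the exact likelihood at its maximum, and needs no asymptotic estimates.

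**Index Terms**—Rumor source identification, SI model, Maximum likelihood estimation, Recurrence relations, Trees

## 1 Introduction

A snapshot of a rumor, a computer virus or a disease shows which nodes of a network have been reached, but not the order in which they were reached. The likelihood of a candidate source is therefore a sum over many possible histories, and its maximizer seldom has a simple description.

For the SI (susceptible-infected) model on regular trees, the ML source is shown in [1] to be the rumor center. In [2], the Jordan center is studied for several infection models under a different criterion, that of the most likely infection path. Starlike trees are considered in [3], with a likelihood that depends on a known observation time.

The setting of this work is the *extended star network* of [4], where the likelihood is written as an explicit sum and the method of types is used to approximate its maximizer. In [5], this approximation is named the *types center*, and its distance from the ML source is shown to be at most logarithmic in the infection size for large patterns. That proof brackets the likelihood between entropy bounds and compares them through three lemmas, eight intermediate results and two claims. We know of no other proof of the bound. The two estimators are also observed in [5] to agree exactly on sixteen test patterns. An extension of the types center to hypertrees is proposed and simulated in [6].

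In this work, we prove the main theorem of [5] from one identity for the exact likelihood. The argument replaces the logarithmic error by an error of less than one hop, applies at every infection size, and accounts for the exact agreement in the test patterns.

The likelihood formula and the estimator are due to [4], and our division into two one-sided claims follows [5]. Both of our tools are standard. Recurrences for binomial sums are commonly obtained from relations between their summands [7], and a recurrence evaluated at a maximum is used, for instance, in [8] to bound the modes of negative binomial distributions of order $k$. Our contribution is the particular recurrence for this likelihood and its use. No result from these references is assumed in the proof.

In Sections 2.1 and 2.2, we describe the model and derive the likelihood. In Section 2.3, we recall the types center and the theorem of [5]. Section 2.4 contains the proof, and Section 2.5 discusses when the approximation is exact.

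## 2 Source Estimation in Extended Star Networks

### 2.1 Model

The network consists of a hub $O$ and $m\ge 2$ infinite paths, called arms, attached to it. Node $l$ of an arm lies at distance $l$ from $O$, and we regard $O$ as node $0$ of every arm.

Initially only the source is infected. The rumor crosses each edge from an infected node to a susceptible one after an exponential waiting time. These times are independent with a common mean, and nodes never recover. By memorylessness, each new infection occurs along a uniformly chosen edge leaving the infected set.

The observed pattern $\kappa=(k_1,\dots,k_m)$ consists of $O$ and the first $k_i\ge0$ nodes of each arm $i$. We label the arms so that $k_1=\max_i k_i$, and write

$$K=\sum_{i=1}^m k_i,\qquad K_{-1}=K-k_1,\qquad \mu_{-1}=\frac{K_{-1}}{m-1}.$$

As in [5], the likelihood of a node is the probability that an infection started there equals the observed pattern at some time.

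### 2.2 ML Source Estimation

Let $P_l$ be the likelihood of node $l$ on arm 1. Once $O$ is infected, each new infection extends a uniformly chosen arm. Hence $P_0$ is the multinomial probability $K!/(k_1!\cdots k_m!\,m^K)$.

From a source $l\ge1$, the infection grows inward or outward with probability $\frac12$ each until it reaches $O$. It reaches $O$ at step $s$ when that step is the $l$-th inward one, an event of probability $\binom{s-1}{l-1}2^{-s}$. At that moment nodes $0,\dots,s$ of arm 1 are infected, and the remaining $K-s$ infections are again multinomial. We therefore define

$$v_s=\frac{1}{2^s}\cdot\frac{(K-s)!}{(k_1-s)!\,k_2!\cdots k_m!\;m^{K-s}}\quad\text{for }0\le s\le k_1, \tag{1}$$

and $v_s=0$ for $s>k_1$, and obtain

$$P_0=v_0,\qquad P_l=\sum_{s\ge l}\binom{s-1}{l-1}v_s\quad\text{for }l\ge1. \tag{2}$$

These are equations (1) and (3) of [5], with $s=r+l$. Note that $P_l>0$ for $0\le l\le k_1$, and $P_l=0$ for $l>k_1$. We write $l^*$ for any maximizer of $P_l$.

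It is enough to consider arm 1. Indeed, $v_s=P_0\,(m/2)^s\binom{k_1}{s}/\binom{K}{s}$ for $0\le s\le K$, and the likelihoods on arm $i$ are obtained by replacing $\binom{k_1}{s}$ with $\binom{k_i}{s}$, which is no larger. Thus $l^*$ is an ML source for the whole network.

### 2.3 The Types Center

The types center [4], [5] is the point of arm 1 at position

$$\hat l=\frac{k_1-\mu_{-1}}{2}=\frac{mk_1-K}{2(m-1)}. \tag{3}$$

It satisfies $0\le 2\hat l\le k_1$, and need not be an integer.

For the scaled pattern $n\kappa$, let $l_n^*$ be an ML source on arm 1 and let $\hat l_n=n\hat l$ be the types center. Theorem 1 of [5] states that there is an $N_0\in\mathbb N$ with

$$\frac{\log_e(N_0K+1)}{N_0}\le\frac1{m^2}\Big(\mu_{-1}-\frac1m\Big) \tag{4}$$

such that, for all $n\ge N_0$, with probability 1,

$$|l_n^*-\hat l_n|\le m^4\mu_{-1}\log_e(nK+1). \tag{5}$$

It is assumed there that $K_{-1}>0$, without which (4) has no solution.

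### 2.4 Error Analysis for the Types Center

**Theorem 1.** *In the model of Section 2.1, for every $m\ge2$ and every pattern $\kappa$ in which arm 1 is a longest arm, every ML source $l^*$ on arm 1 satisfies*

$$-\frac12\;\le\; l^*-\hat l\;\le\;1-\frac{1}{2(m-1)}. \tag{6}$$

In particular, $|l^*-\hat l|<1$, so $l^*$ is $\lfloor\hat l\rfloor$ or $\lceil\hat l\rceil$.

*Proof of Theorem 1.* Both bounds come from an identity for the increments $\Delta_l:=P_{l+1}-P_l$.

**Lemma 1.** *For every integer $l\ge0$,*

$$m(k_1-l)\,\Delta_l+(m-2)(l+1)\,\Delta_{l+1}=4(m-1)\Big(\hat l-l-\frac12\Big)P_{l+1}. \tag{7}$$

*Proof of Lemma 1.* From (1),

$$m(k_1-s)\,v_s=2(K-s)\,v_{s+1}\quad\text{for all }s\ge0, \tag{8}$$

where both sides vanish if $s\ge k_1$. From (2),

$$\sum_{s\ge0}\binom sl v_{s+1}=P_{l+1},\qquad \sum_{s\ge0}\binom sl v_s=P_l+P_{l+1}.$$

The second equality is immediate for $l=0$ and follows from Pascal's rule for $l\ge1$.

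Multiply (8) by $\binom sl$ and sum over $s$. Using $(a-s)\binom sl=(a-l)\binom sl-(l+1)\binom{s}{l+1}$ with $a=k_1$ on the left and $a=K$ on the right, we get

$$m\big[(k_1-l)(P_l+P_{l+1})-(l+1)(P_{l+1}+P_{l+2})\big]=2\big[(K-l)P_{l+1}-(l+1)P_{l+2}\big].$$

Substituting $P_l=P_{l+1}-\Delta_l$, $\;P_{l+2}=P_{l+1}+\Delta_{l+1}$ and $mk_1-K=2(m-1)\hat l$ gives (7). □

**Claim 1.** $l^*-\hat l\ge-\frac12$.

*Proof of Claim 1.* Take $l=l^*$ and suppose that $2l+1<2\hat l$. Since $2\hat l\le k_1$, we have $l+1<k_1-l$. Hence $P_{l+1}>0$, and the right side of (7) is positive.

As $P_l$ is maximal, $\Delta_l\le0$ and $\Delta_l+\Delta_{l+1}\le0$. The left side of (7) is therefore at most

$$\big[m(k_1-l)-(m-2)(l+1)\big]\Delta_l\le0,$$

a contradiction. □

**Claim 2.** $l^*-\hat l\le1-\frac1{2(m-1)}$.

*Proof of Claim 2.* If $l^*=0$, the claim holds because $\hat l\ge0$. Otherwise take $l=l^*-1$, so that $\Delta_l\ge0$ and $l<k_1$. We first check that

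$$(l+1)(P_l+P_{l+2})-2l\,P_{l+1}\ge0. \tag{9}$$

This is clear for $l=0$. For $l\ge1$, the coefficients of $v_s$ in $P_{l+1}$ and $P_{l+2}$ are $\binom{s-1}{l-1}$ times $\frac{s-l}{l}$ and $\frac{(s-l)(s-l-1)}{l(l+1)}$, respectively. So the left side of (9) equals

$$\frac1l\sum_{s\ge l}(s-2l)(s-2l-1)\binom{s-1}{l-1}v_s,$$

and a product of two consecutive integers is nonnegative.

Since $P_l\le P_{l+1}$, (9) gives $(l+1)\Delta_{l+1}\ge-2P_{l+1}$. The left side of (7) is therefore at least $-2(m-2)P_{l+1}$. Dividing by $4(m-1)P_{l+1}>0$, we obtain

$$\hat l-l^*+\frac12\;\ge\;-\frac{m-2}{2(m-1)},$$

which is the claim. □

Claims 1 and 2 together are (6). □

**Corollary 1** (Theorem 1 of [5]). *If in addition $K_{-1}>0$, then some $N_0$ satisfies (4), and (5) holds for every $n\ge1$ and every choice of $l_n^*$.*

*Proof of Corollary 1.* We have $\mu_{-1}\ge\frac1{m-1}>\frac1m$, so (4) holds for all large $N_0$. Theorem 1, applied to $n\kappa$, gives

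$$|l_n^*-\hat l_n|\le 1<m^3\log_e2\le m^4\mu_{-1}\log_e(nK+1). \tag{10}$$

This bound is deterministic, so it holds with probability 1. □

*Remark.* In [5], $\hat l_n$ is also described as the integer that minimizes the method of types exponent, and this integer is identified with $n\hat l$. Corollary 1 holds under either reading. Up to an additive constant, the exponent for a pattern $\kappa$ is

$$(K-2l)\log_2\frac{m}{K-2l}+(k_1-2l)\log_2(k_1-2l),\qquad 0\le l\le k_1/2.$$

Its derivative, $2\log_2\frac{K-2l}{m(k_1-2l)}$, has the sign of $l-\hat l$. An integer minimizer for $n\kappa$ thus lies in $\{\lfloor n\hat l\rfloor,\lceil n\hat l\rceil\}$. So does $l_n^*$, and (10) is unchanged.

### 2.5 Qualitative Properties of the Types Center

If $\hat l$ is an integer, Theorem 1 shows that it is the only ML source on arm 1. All sixteen patterns in Table 1 of [5] have an integer types center, which explains the exact agreement reported there. If the fractional part of $\hat l$ exceeds $\frac12$, then (6) forces $l^*=\lceil\hat l\rceil$. In the remaining cases, a comparison of two values of (2) determines the ML source.

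Either rounding can occur in those cases. For $\kappa=(1,1,0,\dots,0)$, we have $P_0=2/m^2$ and $P_1=1/(2m)$, which yields Table 1. The last row shows that the integer nearest to $\hat l$ need not be the ML source.

TABLE 1: The ML source can lie on either side of the types center.

| $m$ | Arm lengths | $\hat l$ | $P_1/P_0$ | ML source on arm 1 |
|---|---|---|---|---|
| 3 | 1, 1, 0 | 1/4 | 3/4 | 0 |
| 4 | 1, 1, 0, 0 | 1/3 | 1 | 0 and 1 |
| 5 | 1, 1, 0, 0, 0 | 3/8 | 5/4 | 1 |

## 3 Conclusion

On an extended star network under the SI model with identically distributed exponential waiting times, the likelihoods of three consecutive nodes on an arm satisfy a linear relation in which the types center appears explicitly. Evaluating this relation at the maximum shows that, for any pattern containing the hub, the ML source on a longest arm is less than one hop from the types center. The logarithmic bound of [5] follows at every scale, and the types center is exact whenever it is an integer.
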